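# The minimax cost of estimating value-at-risk and conditional value-at-risk of concave portfolios with Gaussian risk factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling (IS) reduces the cost of estimating value-at-risk (VaR) and conditional value-at-risk (CVaR) when a good sampling distribution is known. We determine how much can be saved when that distribution must be found by evaluating the portfolio. Suppose the portfolio value is a concave function of $d\ge2$ Gaussian risk factors and has a square-integrable left tail. Up to powers of $\log(1/\alpha)$, the worst-case number of evaluations needed to estimate either measure at level $\alpha\le0.1$ with fixed accuracy is $(\rho/(1+\log\rho))^{d/2}$, where $\rho>1$ solves $\rho-1-\log\rho=(2/d)\log(1/\alpha)$. The lower bound covers all adaptive randomized procedures. The upper bound is attained for both measures at once by a splitting sampler that needs no mixing assumption.

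**Keywords:** Value-at-risk; Conditional value-at-risk; Importance sampling; Splitting; Query complexity

## 1. Introduction

Value-at-risk (VaR) and conditional value-at-risk (CVaR) describe the worst outcomes of a portfolio. At level $\alpha$, the first is the $\alpha$-quantile of the portfolio value and the second is the average of the quantiles below it. For large portfolios they are usually estimated by simulation, and most of the effort goes into revaluing the portfolio in each scenario. Ordinary Monte Carlo needs of order $1/\alpha$ scenarios to see the tail at all.

Importance sampling (IS) is the standard remedy. Sun and Hong [18] derived asymptotic representations of the IS estimators of both measures. They deduced that one sampling distribution improves both estimators if its likelihood ratio is below one on the tail. To construct such a distribution, however, one must know where the tail is. For a complicated portfolio this can only be learned from evaluations, and those evaluations belong in the cost.

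In this paper we determine the total cost for concave functions of $d$ Gaussian risk factors. The class includes books of written calls on lognormal assets, delta–gamma models with negative semidefinite gamma, and the worst of several linear positions. The tail is then the complement of a convex set, and it may consist of exponentially many well-separated regions. Let $\ell=\log(1/\alpha)$ and define

$$
Q(d,\alpha)=\left(\frac{\rho}{1+\log\rho}\right)^{d/2},\qquad\text{where }\rho>1\text{ solves }\ \rho-1-\log\rho=\frac{2\ell}{d}. \tag{1}
$$

We prove that, at fixed accuracy, the minimax number of evaluations is $Q(d,\alpha)$ up to powers of $\ell$, uniformly in $d$ (Theorem 3). Thus $\log(1/\alpha)$ is the critical dimension. A worst-case cost of $\alpha^{-o(1)}$ is possible exactly when $d=o(\ell)$, and no method improves on the exponent of ordinary Monte Carlo when $d/\ell\to\infty$. In between, adaptation matters. For $d\sim\ell$ the optimal cost is about $\alpha^{-0.29}$, whereas the IS estimator of VaR with any sampling distribution fixed in advance needs at least about $\alpha^{-0.55}$ samples (Theorem 4).

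The upper bound comes from a sampler that starts with inflated risk factors and shrinks them gradually. For the complement of any convex set, its variance bound is within a polylogarithmic factor of the bound for exact conditional sampling (Theorem 1). Its cost adapts to the portfolio. For example, an unknown minimum of $m$ affine functions costs $m$ times a power of $\ell$, in every dimension.

Most efficiency results for IS use analytical knowledge of the model. Glasserman et al. [9] use a quadratic approximation, Owen et al. [15] an explicit list of half-spaces, and Wang et al. [19] the geometry near a unique most likely point. He et al. [10] adapt the sampler within a given family. For black-box losses, Deo and Murthy [8] prove asymptotic efficiency as $\alpha\to0$ with the loss and the dimension fixed, and Arief et al. [1] show that general-purpose methods can underestimate rare-event probabilities. When the rare set is itself convex, log-concave integration [12] applies, but our geometry is the opposite one. We know of no earlier matching bounds for this class when $d$ grows with $\ell$.

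The components of our sampler are familiar. It is a splitting method with Markov chain moves, as in [2,5], and a decreasing sequence of inflated variances is used in [7]. Existing guarantees for multimodal targets, such as [13], assume a partition into regions on which the chains mix rapidly. We replace that assumption by a functional inequality related to the dilation inequality of Landau and Shepp [11]. Its proof uses the radial and normal decompositions that Nazarov [14] used to bound Gaussian perimeters. The lower bound hides a cap of a ball, a standard device in oracle complexity (see [4]).

Section 2 states the model and the accuracy criteria. Section 3 presents the sampler and the two bounds. The proofs of two lemmas are in the Appendix.

## 2. Importance sampling for VaR and CVaR of a black-box portfolio

Let $X$ have the standard normal distribution $\gamma$ on $\mathbb R^d$, $d\ge2$. Let $L=h(X)$ be the portfolio value and $F$ its distribution function. Put $v_\beta=\inf\{x:F(x)\ge\beta\}$. As in [18], we study the left tail, so the VaR and CVaR are

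$$
v=v_\alpha,\qquad c=v-\frac1\alpha\mathrm E(v-L)^+ .
$$

IS draws $X_1,\dots,X_n$ independently from a distribution $G$ with likelihood ratio $\mathcal L=d\gamma/dG$. It estimates $\int f\,d\gamma$ by $\mu_n(f)=n^{-1}\sum_i f(X_i)\mathcal L(X_i)$. With $F_n(x)=\mu_n(I\{h\le x\})$, the estimators of $v$ and $c$ are

$$
v_n=\inf\{x:F_n(x)\ge\alpha\},\qquad c_n=v_n-\frac1\alpha\,\mu_n\big((v_n-h)^+\big). \tag{2}
$$

We make two assumptions.

**Assumption 1.** The function $h:\mathbb R^d\to\mathbb R$ is concave.

A known mean and covariance of the risk factors can be absorbed into $h$. No smoothness or Lipschitz condition is imposed.

**Assumption 2.** The quantity $s=\big(\alpha^{-1}\mathrm E[((v-L)^+)^2]\big)^{1/2}$ is finite.

This is the moment condition in the central limit theorem for the ordinary CVaR estimator [18, Corollary 3].

Throughout, $0<\alpha\le0.1$ and $0<\varepsilon\le1/2$. Estimates $\hat v$ and $\hat c$ are called *$\varepsilon$-accurate* if, respectively,

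$$
v_{(1-\varepsilon)\alpha}\le\hat v\le v_{(1+\varepsilon)\alpha},\qquad |\hat c-c|\le\varepsilon s. \tag{3}
$$

These are the error scales of ordinary Monte Carlo with about $1/(\varepsilon^2\alpha)$ samples.

A *procedure* knows $d,\alpha,\varepsilon$ and may evaluate $h$ at any points, chosen randomly and adaptively. Let $n^*(d,\alpha,\varepsilon)$ be the smallest evaluation budget with which some procedure achieves (3) with probability at least $2/3$, for every $h$ satisfying Assumptions 1 and 2.

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The norm and inner product of functions are those of $L^2(\gamma)$. The letter $C$ denotes absolute constants that may change from line to line.

## 3. The cost of estimating VaR and CVaR

### 3.1. A sampler for the tail

Fix a threshold $b$ and let $\Omega=\{h<b\}$. Suppose we know a number $p\le1/e$ with $\gamma(\Omega)\le p$. The complement of $\Omega$ is closed and convex and has measure above $1/2$, so the origin is in its interior. Define

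$$
a=\log\frac1p,\qquad \delta=\frac1{2a},\qquad T=\lceil(120a^2)^2\rceil,\qquad \theta_j=(1+\delta)^{-j}.
$$

Let $J$ be the first index with $\theta_J\le1/a$, so that $J+1\le Ca^{3/2}$. For a size parameter $n\ge1$, put

$$
\Omega_j=\sqrt{\theta_j}\,\Omega,\qquad w_j=p^{\theta_j}/n,\qquad j=0,\dots,J.
$$

Then $\Omega=\Omega_0\subseteq\dots\subseteq\Omega_J$, and testing membership in $\Omega_j$ takes one evaluation of $h$. Also $w_j/w_{j-1}=e^{\theta_j/2}\in(1,2)$.

Let $P_j$ be the following Markov kernel on $\Omega_j$. From $x$, propose

$$
Y=\sqrt{1-\delta^2}\,x+\delta Z,\qquad Z\sim\gamma. \tag{4}
$$

Move to $Y$ if $Y\in\Omega_j$, and otherwise stay at $x$. This kernel is reversible for the restriction of $\gamma$ to $\Omega_j$.

The sampler has three steps.

1. Draw a Poisson number, with mean $1/w_J$, of independent points from $\gamma$. Those in $\Omega_J$ form generation $J$.
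2. For $j=J,\dots,1$, duplicate each point of generation $j$ with probability $w_j/w_{j-1}-1$. Move every resulting point by $T$ steps of $P_j$. Those that end in $\Omega_{j-1}$ form generation $j-1$. All random choices are independent.
3. If $X_1,X_2,\dots$ are the points of generation $0$, set $\mu_n(f)=n^{-1}\sum_i f(X_i)\,p$.

The output has the form of an IS sample with constant likelihood ratio $p$ on the tail. None of the parameters depends on $d$.

Let $f\ge0$ be square integrable and vanish outside $\Omega$. Define $u_0=f$ and $u_j=P_j^Tu_{j-1}$ on $\Omega_j$, with $u_j=0$ elsewhere. The following lemma is the main step. It is proved in the Appendix.

**Lemma 1.** *Suppose that Assumption 1 holds and $\gamma(\Omega)\le p\le1/e$. Then*

$$
\|u_j\|^2\le e^{11}a^{3/2}\,p^{1-\theta_j}\,\|f\|^2,\qquad j=0,\dots,J.
$$

**Theorem 1.** *Under the conditions of Lemma 1,*

$$
\mathrm E\,\mu_n(f)=\int f\,d\gamma,\qquad \mathrm{Var}\,\mu_n(f)\le Ca^3\,\frac{p\,\|f\|^2}{n}.
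$$

*The expected number of evaluations is at most $Ca^6n\max\{1,\max_jp^{-\theta_j}\gamma(\Omega_j)\}$.*

**Proof.** By invariance and induction, the mean measure of generation $j$ is the restriction of $\gamma/w_j$ to $\Omega_j$. This gives unbiasedness.

Let $S_j=w_j\sum_xu_j(x)$, where the sum is over generation $j$. Then $S_J,\dots,S_0=\mu_n(f)$ is a martingale, and $\mathrm{Var}\,S_J=w_J\|u_J\|^2$. Given generation $j$, its points contribute independently to $S_{j-1}$. A point $x$ has at most two copies, and $w_j/w_{j-1}$ copies on average. Its contribution therefore has second moment at most $2w_{j-1}w_jP_j^T(u_{j-1}^2)(x)$. Integrating against $\gamma/w_j$ gives

$$
\mathrm E(S_{j-1}-S_j)^2\le2w_{j-1}\|u_{j-1}\|^2.
$$

By Lemma 1,

$$
\mathrm{Var}\,\mu_n(f)\le2\sum_{j=0}^Jw_j\|u_j\|^2\le2(J+1)e^{11}a^{3/2}\,\frac{p\,\|f\|^2}n.
$$

Step 1 uses $1/w_J\le en$ evaluations on average. Stage $j$ of step 2 uses at most $2(T+1)\gamma(\Omega_j)/w_j$ on average. Summing over $j$ completes the proof. □

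**Remark 1.** IS with $G=\gamma(\cdot\mid\Omega)$ has the variance bound $p\|f\|^2/n$. Theorem 1 loses only the factor $Ca^3$, although the chains $P_j$ may take extremely long to travel between different parts of the tail. A difficult tail increases the running time of the sampler, but not its variance bound.

### 3.2. The upper bound

To find a suitable threshold, we halve the level repeatedly. Let $\beta_k=2^k\alpha$, and let $k_0$ be the largest index with $\beta_{k_0}\le0.2$. Let $b_{k_0}$ be the ordinary sample $\beta_{k_0}$-quantile of $n$ independent copies of $L$. For $k=k_0-1,\dots,0$, run the sampler with $b=b_{k+1}$ and $p=3\beta_k$, and set

$$
b_k=\min\big\{b_{k+1},\ \inf\{x:F_n(x)\ge\beta_k\}\big\}.
$$

Return $\hat v=b_0$ and $\hat c=\hat v-\alpha^{-1}\mu_n((\hat v-h)^+)$, using the sample from the last round.

The cost is governed by

$$
W(h,\alpha)=\max\Big\{1,\ \sup_{\alpha\le p\le0.3,\ 0<\theta\le1}p^{-\theta}\Pr\{h(X/\sqrt\theta)<v_p\}\Big\},
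$$

which the procedure does not need to know.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Take $n=\lceil C_0\ell^4/\varepsilon^2\rceil$ with a sufficiently large absolute constant $C_0$. With probability at least $2/3$, both $\hat v$ and $\hat c$ are $\varepsilon$-accurate and the procedure uses at most $C\varepsilon^{-2}\ell^{11}W(h,\alpha)$ evaluations.*

**Proof.** Call round $k$ *good* if $v_{(1-\varepsilon)\beta_k}\le b_k\le v_{(1+\varepsilon)\beta_k}$. Let $k<k_0$, write $\beta=\beta_k$, and condition on a history of good rounds. Then $v_\beta\le b\le v_{3\beta}$, so $\gamma(\Omega)\le p$ and Theorem 1 applies.

Put $q_\pm=v_{(1\pm\varepsilon)\beta}$, and consider the following subsets of $\Omega$:

$$
\{h<q_-\},\qquad \Omega\cap\{h\le q_+\},\qquad\{h<v_\beta\},\qquad\Omega\cap\{h\le v_\beta\}.
$$

By Chebyshev's inequality, outside an event of probability $C\ell^3/(n\varepsilon^2)$, each of these sets $A$ satisfies

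$$
|\mu_n(I_A)-\gamma(A)|\le\varepsilon\beta/4, \tag{5}
$$

and, if $k=0$,

$$
\big|\mu_n((v-h)^+)-\mathrm E(v-L)^+\big|\le\varepsilon\alpha s/2. \tag{6}
$$

By (5), $F_n(x)<\beta$ for $x<q_-$, so $b_k\ge q_-$. If $q_+\ge b$, then $b_k\le q_+$ by definition. If $q_+<b$, then (5) gives $F_n(q_+)\ge\beta$, and again $b_k\le q_+$. Thus round $k$ is good. The same argument, with $b=\infty$ and the ordinary sample variance, applies to round $k_0$.

There are at most $2\ell$ rounds. For large $C_0$, all these estimates therefore hold with probability at least $5/6$, and then $\hat v$ is $\varepsilon$-accurate.

We next show that $\hat c$ is accurate on the same event. Since $F(v_{\alpha/2})\ge\alpha/2$, we have $v-v_{\alpha/2}\le\sqrt2\,s$. Marginals of log-concave functions are log-concave [16], so $x\mapsto-\log\gamma\{h\ge x\}$ is convex. Hence

$$
v_\beta=\sup\{x:-\log\gamma\{h\ge x\}<-\log(1-\beta)\}
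$$

is a concave function of $-\log(1-\beta)$. It follows that

$$
v_{3\alpha/2}-v\le\frac{v-v_{\alpha/2}}{1-3\alpha/2}\le2s,
$$

and so $|\hat v-v|\le2s$.

As in [18, Section 3.2], split $\hat c$ into a linear term and a remainder:

$$
\hat c=v-\frac1\alpha\mu_n((v-h)^+)+\frac1\alpha\int_v^{\hat v}(\alpha-F_n(x))\,dx.
$$

For $x$ strictly between $v$ and $\hat v$, the definition of $\hat v$ and (5) for the last two sets give $|\alpha-F_n(x)|\le\varepsilon\alpha/4$. The remainder is therefore at most $\varepsilon s/2$ in absolute value. With (6), this gives $|\hat c-c|\le\varepsilon s$.

Finally, consider the rounds that are preceded only by good rounds. In each run of the sampler among them, $\Omega\subseteq\{h<v_p\}$. By Theorem 1, their total expected cost is at most $C\ell^7nW(h,\alpha)$. By Markov's inequality, their cost exceeds six times this bound with probability at most $1/6$. □

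The next lemma, also proved in the Appendix, bounds $W$.

**Lemma 2.** *(a) We have $W(h,\alpha)\le2Q(d,\alpha)$. If $h$ depends only on a $k$-dimensional linear projection of its argument, then $W(h,\alpha)\le2Q(k,\alpha)$.*

*(b) If $h$ is the minimum of $m$ affine functions, then $W(h,\alpha)\le m$.*

**Corollary 1.** *If $h$ is the minimum of $m$ unknown affine functions, then with probability at least $2/3$ the procedure returns $\varepsilon$-accurate estimates of both measures within $C\varepsilon^{-2}m\ell^{11}$ evaluations, in every dimension.*

### 3.3. The lower bound and the minimax cost

We use two elementary estimates. First, if $\omega$ is uniform on the unit sphere and $0<z<1$, then

$$
\Pr\{\omega_1\ge z\}\le\tfrac12(1-z^2)^{(d-1)/2}. \tag{7}
$$

Indeed, $\omega_1^2$ has the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ law, which is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$. Second,

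$$
\frac{\phi(\tau)}{2\tau}\le\bar\Phi(\tau)\le e^{-\tau^2/2}\qquad(\tau\ge1). \tag{8}
$$

**Theorem 3.** *For all $d\ge2$, $0<\alpha\le0.1$ and $0<\varepsilon\le1/2$, the minimax cost over portfolios satisfying Assumptions 1 and 2 obeys*

$$
\frac{Q(d,\alpha)}{C\ell}\ \le\ n^*(d,\alpha,\varepsilon)\ \le\ \frac{C\ell^{11}}{\varepsilon^2}\,Q(d,\alpha).
$$

*The lower bound also holds if only VaR, or only CVaR, is to be estimated.*

**Proof.** For the upper bound, combine Theorem 2 with Lemma 2(a), and stop the procedure if it exhausts the budget.

For the lower bound, it suffices to take $\varepsilon=1/2$. With $y=\log\rho$, we have

$$
\frac{\log Q(d,\alpha)}{\ell}=\frac{y-\log(1+y)}{e^y-1-y}\in(0,1), \tag{9}
$$

so $Q\le1/\alpha$. Define $\tau$ by $\bar\Phi(\tau)=3\alpha/2$. At least one evaluation is always needed, so by enlarging $C$ we may assume $\tau^2\ge10$.

Put $R=\sqrt{d\rho}$ and $t=\tau-8/\tau$. By (1) and (8),

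$$
R^2=2\ell+d(1+\log\rho),\qquad 2\ell-\log\ell-21\le t^2<2\ell. \tag{10}
$$

For a unit vector $\omega$, define

$$
N_0(x)=\frac{|x|}R,\qquad N_\omega(x)=\max\Big\{\frac{|x|}R,\ \frac{\omega\cdot x}t\Big\}.
$$

The portfolios $-N_0$ and $-N_\omega$ satisfy both assumptions. We first show that no answer is accurate for both of them.

Let $N$ be either function, and let $z=-v_{3\alpha/2}$ for the portfolio $-N$. Proposition 1 in the Appendix, with $g=1$ and $K=\{N\le z\}$, gives

$$
\Pr\{N(X)>\lambda z\}\le\tfrac32\alpha\,\lambda^{1-\tau^2}\qquad(\lambda\ge1).
$$

Consequently

$$
-v_{\alpha/2}\le3^{1/(\tau^2-1)}z\le\Big(1+\frac{1.3}{\tau^2}\Big)z,\qquad 
s^2\le\frac{3z^2}{(\tau^2-2)(\tau^2-3)}\le\Big(\frac{2.5z}{\tau^2}\Big)^2.
$$

Also $v-s\le c\le v$, by the Cauchy–Schwarz inequality. So the negative of any $\frac12$-accurate estimate of either measure lies in

$$
\big[(1-2/\tau^2)z,\ (1+6/\tau^2)z\big].
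$$

For $N_0$, Chernoff's bound gives $\Pr\{|X|>R\}\le\alpha$, so $z\le1$. For $N_\omega$, we have $z\ge\tau/t=(1-8/\tau^2)^{-1}$. Since $(1+6/\tau^2)(1-8/\tau^2)<1-2/\tau^2$, the two intervals are disjoint.

Now run a procedure with budget $n$ on $-N_0$, and choose $\omega$ uniformly and independently of that run. By (7), a given point has different values under $N_0$ and $N_\omega$ with probability at most

$$
\pi_0=\tfrac12(1-t^2/R^2)^{(d-1)/2}.
$$

With the same internal randomness, the runs on the two portfolios therefore coincide with probability at least $1-n\pi_0$. If both succeed with probability at least $2/3$, then $n\pi_0\ge1/3$.

By (10),

$$
1-\frac{t^2}{R^2}\le\frac{1+\log\rho}{\rho}\exp\Big(\frac{\log\ell+21}d\Big).
$$

Hence $\pi_0\le C\sqrt{\rho\ell}/Q(d,\alpha)$. Since $d\ge2$ and $\log\rho\le\rho/2$, equation (1) gives $\rho\le2(\ell+1)$. Thus $n\ge Q(d,\alpha)/(C\ell)$. □

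Combining Theorem 3 with (9) gives the exact exponent.

**Corollary 2.** *Fix $\varepsilon$, and let $\alpha\to0$ with $d/\ell\to r\in[0,\infty]$. Then $n^*(d,\alpha,\varepsilon)=\alpha^{-\kappa(r)+o(1)}$. Here $\kappa(0)=0$, $\kappa(\infty)=1$, and for $0<r<\infty$,*

$$
\kappa(r)=\frac r2\log\frac{\rho}{1+\log\rho}\in(0,1),\qquad \rho-1-\log\rho=\frac2r,\quad\rho>1.
$$

We finally compare this with IS from a distribution chosen before the portfolio is evaluated. The proof uses a truncation argument of the kind in Chatterjee and Diaconis [6].

**Theorem 4.** *Let $\bar\Phi(\tau)=3\alpha/2$, and fix a sampling distribution $G$ with $\gamma\ll G$. Suppose that $v_n$ in (2) is $\frac12$-accurate with probability at least $2/3$ for every portfolio $h(x)=-\omega\cdot x$, $|\omega|=1$. Then*

$$
n\ge\Big(1+\frac{\tau^2}{d+6\sqrt d}\Big)^{(d-1)/2}.
$$

**Proof.** Accuracy requires $F_n(-\tau)\ge\alpha$. Put $R_1^2=\tau^2+d+6\sqrt d$. The function $\bar\Phi(x)e^{x^2/2}$ is decreasing. So, given $\omega\cdot X\ge\tau$, the variable $|X|^2-\tau^2$ is stochastically smaller than $\chi^2_{d+1}$. By Chebyshev's inequality, the conditional probability of $|X|>R_1$ is at most $1/9$.

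The points with $|X_i|>R_1$ thus contribute at most $\alpha/6$ to $F_n(-\tau)$ in expectation. Their contribution reaches $\alpha$ with probability at most $1/6$. With probability at least $1/2$, some $X_i$ must therefore satisfy $|X_i|\le R_1$ and $\omega\cdot X_i\ge\tau$. Averaging over $\omega$ and applying (7) gives $1\le n(1-\tau^2/R_1^2)^{(d-1)/2}$. □

When $d/\ell\to r\in(0,\infty)$, this lower bound has exponent $\frac r2\log(1+2/r)=\frac r2\log(\rho-\log\rho)$. It exceeds $\kappa(r)$, because

$$
(\rho-\log\rho)(1+\log\rho)-\rho=(\rho-1-\log\rho)\log\rho>0.
$$

Some rounded values are given below.

| $r=d/\log(1/\alpha)$ | 0.1 | 1 | 10 |
|---|---|---|---|
| Optimal exponent $\kappa(r)$ | 0.09 | 0.29 | 0.60 |
| Lower bound for IS with a fixed distribution | 0.15 | 0.55 | 0.91 |

**Remark 2.** We have not optimized the constants or the powers of $\ell$, and the stated parameters are too conservative for practical use. Theorem 3 does not determine the optimal power of $\ell$ or the optimal dependence on $\varepsilon$.

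## Appendix

### A.1. Proof of Lemma 1

After many steps of $P_j$, a function varies little over short distances within $\Omega_j$, even if it is far from constant. We show that such a function has a definite share of its squared norm in the layer $\Omega_j\setminus\Omega_{j-1}$. This forces the norm to decrease at each stage.

#### A.1.1. Two propositions

The Gaussian isoperimetric inequality [3,17] states that a set of measure $\bar\Phi(z)$ has Gaussian boundary measure at least $\phi(z)$. Since $\phi(z)\ge z\bar\Phi(z)$, the coarea formula gives

$$
\int|\nabla g|\,d\gamma\ge\tau\int g\,d\gamma \tag{11}
$$

for $\tau>0$ and every compactly supported Lipschitz $g\ge0$ with $\gamma\{g>0\}\le\bar\Phi(\tau)$.

**Proposition 1.** *Let $K$ be closed and convex with the origin in its interior, and let $\tau\ge1$. Let $g\ge0$ be locally Lipschitz, with $\gamma(\{g>0\}\setminus K)\le\bar\Phi(\tau)$. Put*

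$$
\Gamma(\lambda)=\int_{(\lambda K)^c}g\,d\gamma,\qquad V=\int_{K^c}|\nabla g|\,d\gamma,
$$

*and suppose that $\Gamma(1)$ and $V$ are finite. Then, for $\lambda\ge1$,*

$$
\Gamma(\lambda)\le\lambda^{1-\tau^2}\Gamma(1)+5\tau^2V\log\lambda.
$$

**Proof.** Multiplying by cutoffs whose gradients tend uniformly to zero, we may assume that $g$ has compact support. The set $K$ is a decreasing intersection of polyhedra. Each of them inherits the hypotheses, with no larger $V$. By monotone convergence, we may therefore assume that

$$
K=\{x:e_i\cdot x\le t_i,\ i=1,\dots,m\},\qquad |e_i|=1,\quad t_i>0.
$$

Let $N(x)=\max_i(e_i\cdot x)/t_i$, so that $\lambda K=\{N\le\lambda\}$. Let $\nu_\lambda$ be surface measure on $\partial(\lambda K)$, weighted by $g$ and by the density of $\gamma$. For $x$ in a facet of $\lambda K$, let $t(x)$ be the distance from the origin to the hyperplane of that facet. There $|\nabla N|=\lambda/t$, so the coarea formula gives

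$$
-\lambda\Gamma'(\lambda)=\int t\,d\nu_\lambda. \tag{12}
$$

Apply (11) to $g\min\{1,k(N-\lambda)^+\}$ and let $k\to\infty$. By the coarea formula again,

$$
\int1\,d\nu_\lambda\ge\tau\Gamma(\lambda)-V. \tag{13}
$$

Next let $M=\bar\Phi/\phi$. This function is decreasing, and $M(0)<1.3$. For $x$ in a facet with outer normal $e_i$ and distance $t$, integration by parts gives

$$
\begin{aligned}
g(x)\phi(t)M(t)&=\int_0^\infty\big[g(x+ze_i)\phi(t+z)-\partial_zg(x+ze_i)\bar\Phi(t+z)\big]dz\\
&\le\int_0^\infty(g+1.3|\nabla g|)(x+ze_i)\,\phi(t+z)\,dz,
\end{aligned}
$$

the inequality holding for almost every such $x$. The point of $\lambda K$ nearest to $x+ze_i$ is $x$. Hence the prisms erected on different facets lie outside $\lambda K$ and are disjoint up to null sets. Integrating over the facets yields

$$
\int M(t)\,d\nu_\lambda\le\Gamma(\lambda)+1.3V. \tag{14}
$$

A standard normal variable conditioned to exceed $t$ has variance $1+t/M(t)-1/M(t)^2$. As this is nonnegative, $M(t)(t+M(t))\ge1$. The arithmetic–geometric mean inequality then gives

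$$
t\ge2\tau-(\tau^2+1)M(t).
$$

Integrate this against $\nu_\lambda$ and use (12)–(14):

$$
-\lambda\Gamma'(\lambda)\ge(\tau^2-1)\Gamma(\lambda)-\big(2\tau+1.3(\tau^2+1)\big)V\ge(\tau^2-1)\Gamma(\lambda)-5\tau^2V.
$$

Solving the differential inequality proves the proposition. □

We now transfer this inequality to the kernel $P_j$. Put $B=\frac32\log a+11$.

**Proposition 2.** *Let $1\le j\le J$ and $B\le D\le a$. Suppose that $u\ge0$ vanishes outside $\Omega_j$ and satisfies*

$$
\|u\|=1,\qquad\int u\,d\gamma\le e^{-D/2},\qquad\langle u,u-P_ju\rangle\le\frac1T.
$$

*Then $\int_{\Omega_{j-1}}u^2\,d\gamma\le e^{-\delta(D-B)}$.*

**Proof.** We first smooth $u$. Let $\Omega'=(1-\delta^2)^{-1/2}\Omega_j$, a subset of $\Omega_j$. For $x\in\Omega'$, the mean of the proposal $Y$ in (4) lies in $\Omega_j$. By convex separation, it lies in a half-space contained in $\Omega_j$. Thus

$$
\Pr\nolimits_x\{Y\in\Omega_j\}\ge1/2\qquad(x\in\Omega'). \tag{15}
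$$

Define

$$
\psi(x)=\mathrm E_x[u(Y)\mid Y\in\Omega_j],\qquad q(x)=\mathrm E_x\big[(u(Y)-u(x))^2I\{Y\in\Omega_j\}\big].
$$

The function $\psi$ is a ratio of Gaussian convolutions and is smooth on $\mathbb R^d$. By reversibility,

$$
\int_{\Omega_j}q\,d\gamma=2\langle u,u-P_ju\rangle\le2/T.
$$

On $\Omega'$, inequality (15) gives

$$
(\psi-u)^2+\mathrm{Var}_x[u(Y)\mid Y\in\Omega_j]\le2q.
$$

Differentiating the Gaussian kernel gives

$$
\nabla\psi(x)=\frac{\sqrt{1-\delta^2}}{\delta}\,\mathrm{Cov}_x[u(Y),Z\mid Y\in\Omega_j].
$$

By (15), each unit projection of $Z$ has conditional variance at most $2$. Hence $|\nabla\psi|^2\le4q/\delta^2$ on $\Omega'$.

Write $\|\cdot\|'$ for the norm of $L^2(\Omega',\gamma)$, and put $\zeta=\delta/30$. Since $\sqrt T\ge60a/\delta$,

$$
\|\psi-u\|'\le\frac2{\sqrt T}\le\zeta,\qquad\|\nabla\psi\|'\le\frac{\sqrt8}{60a}. \tag{16}
$$

The proposal (4) preserves $\gamma$, so (15) also gives $\int_{\Omega'}\psi\,d\gamma\le2e^{-D/2}$.

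Next we truncate. Let $\xi=\delta e^{D/2}/2$ and $g=(\psi^2-\xi^2)^+$. Then $\psi^2\le g+\xi\psi$, and

$$
\int_{\Omega'}\xi\psi\,d\gamma\le\delta,\qquad\gamma(\{g>0\}\cap\Omega')\le8ae^{-D},\qquad\int_{\Omega'}|\nabla g|\,d\gamma\le2\|\psi\|'\,\|\nabla\psi\|'\le\frac1{10a}.
$$

Define $\tau$ by $\bar\Phi(\tau)=8ae^{-D}$. Since $B\le D\le a$, we have $\tau\ge1$, and (8) gives

$$
D-\tfrac32\log a-4.1\le\tau^2/2\le a. \tag{17}
$$

Apply Proposition 1 with $K^c=\Omega'$ and $\lambda^2=(1+\delta)(1-\delta^2)$. Then $\lambda\Omega'=\Omega_{j-1}$ and $0\le\delta-2\delta^2\le\log\lambda^2\le\delta$. Because $\tau^2\delta\le1$,

$$
\lambda^{1-\tau^2}\le H:=e^{-\delta(\tau^2-3)/2},\qquad H\ge e^{-1/2}>\tfrac12.
$$

The error term in Proposition 1 is at most $5\cdot2a\cdot(10a)^{-1}\cdot\delta/2\le\delta$. Hence

$$
\int_{\Omega_{j-1}}\psi^2\,d\gamma\le H(1+\zeta)^2+2\delta\le H(1+\zeta+2\delta)^2.
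$$

By (16) and the triangle inequality,

$$
\Big(\int_{\Omega_{j-1}}u^2\,d\gamma\Big)^{1/2}\le\zeta+\sqrt H(1+\zeta+2\delta)\le\sqrt H\,e^{5\delta/2}.
$$

The square of the right side is $\exp\{-\delta(\tau^2/2-6.5)\}$. By (17), this is at most $e^{-\delta(D-B)}$. □

#### A.1.2. Proof of Lemma 1

**Proof.** We may assume $\|f\|=1$. The proposal kernel (4) is an Ornstein–Uhlenbeck operator with eigenvalues $(1-\delta^2)^{k/2}>0$, $k\ge0$. The operator $P_j$ is its compression to $\Omega_j$, plus multiplication by the rejection probability. So $P_j$ is self-adjoint on $L^2(\Omega_j,\gamma)$, with spectrum in $[0,1]$.

On $[0,1]$ we have $x^{2T}\le x^T$ and $x^{2T}(1-x)\le1/(2T)$. The spectral theorem therefore gives

$$
\|u_j\|^2\le\langle u_{j-1},u_j\rangle,\qquad\langle u_j,u_j-P_ju_j\rangle\le\frac{\|u_{j-1}\|^2}{2T}. \tag{18}
$$

By invariance and the Cauchy–Schwarz inequality, $\int u_j\,d\gamma=\int f\,d\gamma\le\sqrt p$.

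Let $D_j=\log(\|u_j\|^2/p)$. This sequence is nonincreasing, and $D_0=a$. We claim that

$$
D_j\le D_{j-1}-\delta(D_j-B). \tag{19}
$$

If $D_j\le B$, this follows from monotonicity. If $\|u_j\|^2\le\|u_{j-1}\|^2/2$, it follows from $\delta D_j\le1/2<\log2$.

In the remaining case, the second inequality in (18) shows that $u=u_j/\|u_j\|$ satisfies the hypotheses of Proposition 2 with $D=D_j$. Since $u_{j-1}$ vanishes outside $\Omega_{j-1}$, the first inequality in (18) gives

$$
\|u_j\|\le\langle u_{j-1},u\rangle\le\|u_{j-1}\|\,e^{-\delta(D_j-B)/2}.
$$

This proves (19).

Rearranging (19) gives $D_j-B\le(D_{j-1}-B)/(1+\delta)$. Hence $D_j\le B+a\theta_j$, that is, $\|u_j\|^2\le e^Bp^{1-\theta_j}$. □

### A.2. Proof of Lemma 2

**Proof.** Fix $p\in[\alpha,0.3]$ and $\theta\in(0,1]$. Put $A=\{h<v_p\}$, so that $\gamma(A)\le p$.

(a) Write $\Lambda(x)=x-1-\log x$, and define $\rho_p>1$ by $p=e^{-d\Lambda(\rho_p)/2}$. The density of $X/\sqrt\theta$ with respect to $\gamma$ is $\theta^{d/2}e^{(1-\theta)|x|^2/2}$. Therefore

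$$
\Pr\{X/\sqrt\theta\in A,\ |X|^2\le d\theta\rho_p\}\le p\,\theta^{d/2}e^{(1-\theta)d\rho_p/2}=e^{-d\Lambda(\theta\rho_p)/2}.
$$

If $\theta\rho_p\ge1$, Chernoff's bound gives the same estimate for $\Pr\{|X|^2>d\theta\rho_p\}$. In that case,

$$
p^{-\theta}\Pr\{X/\sqrt\theta\in A\}\le2\exp\Big\{\frac d2\big[1+\log(\theta\rho_p)-\theta(1+\log\rho_p)\big]\Big\}. \tag{20}
$$

The right side is largest at $\theta=1/(1+\log\rho_p)$, where it equals $2Q(d,p)$.

If $\theta\rho_p<1$, the left side of (20) is at most $p^{-1/\rho_p}$. This is half the right side at $\theta=1/\rho_p$, so the bound $2Q(d,p)$ holds again.

Since $\rho/(1+\log\rho)$ increases on $[1,\infty)$, we have $1\le Q(d,p)\le Q(d,\alpha)$. This proves the first assertion. If $h$ depends on a $k$-dimensional projection, the same argument applies in that subspace.

(b) The set $A$ is a union of at most $m$ half-spaces. Each has measure $\bar\Phi(t)\le p$ for some $t>0$, and probability $\bar\Phi(\sqrt\theta\,t)$ under the law of $X/\sqrt\theta$.

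The function $x\mapsto-\log\bar\Phi(\sqrt x)$ is positive at $0$. Its derivative is $1/(2tM(t))$ at $x=t^2$. This derivative decreases, because the standard bound $M(t)>t/(1+t^2)$ gives $(tM)'=(1+t^2)M-t>0$. The function is thus concave, and so

$$
\bar\Phi(\sqrt\theta\,t)\le\bar\Phi(t)^\theta\le p^\theta.
$$

A union bound gives $W(h,\alpha)\le m$. □
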